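\documentclass[a4paper]{article}
\usepackage[comma,numbers,square,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\theoremstyle{definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{prob}{Problem}

\begin{document}

\title{When Linear Controllers Achieve Positive Leader-following Consensus Over Jointly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We study heterogeneous discrete-time positive followers that must track a marginally stable positive leader while keeping their states nonnegative. The models are known, the inputs may have either sign, and the controllers start from rest. The directed graph is jointly connected over time windows of unknown length. For three or more followers, we give necessary and sufficient conditions for one internally stabilizing linear controller, with gains depending only on the current neighbors, to work for all window lengths. Besides two Hautus-type tests, a nonnegative solution of the regulator equations must extend continuously to all growth rates $\lambda\ge1$ without changing its zero pattern. We also obtain exact conditions when the window is known and when nonlinear controllers are allowed. In both cases the extension requirement disappears. For followers identical to a period-two leader, we exhibit a system that has a linear solution for each window length $T$ but none for all $T$. In this system every linear controller that preserves positivity for window $T$ needs at least $T/2$ steps, in the worst case, to settle after the graph becomes permanently connected.

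\section{Introduction}

In leader-following consensus, a group of agents must reproduce the output of an autonomous leader using data from their neighbors. For unconstrained linear agents, the standard solution combines a distributed observer of the leader with a local regulator \cite{su}. If the leader is marginally stable, this solution remains valid on directed graphs that are only jointly connected \cite{liuhuang}. It is linear, and its design does not depend on how long the network may stay disconnected.

When the states represent amounts of material or population sizes, they must also remain nonnegative. Consensus under this constraint was first investigated for identical agents \cite{valcher14,valcher17,liu22}. Heterogeneous agents were treated by Li, Zhang, Tang, and Li in discrete time \cite{source}, and by Li, Tang, and Li in continuous time \cite{robust}. Theorem~1 of \cite{source}, our starting point, gives a linear controller for single-input followers under three sufficient conditions. Each follower has a static gain that makes its closed-loop matrix nonnegative and Schur. The regulator equations have a solution with $X_i\ge0$ and $U_i\ge0$. At every time the followers form a connected bidirected graph that is reachable from the leader.

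These conditions leave open how positivity and switching interact. A follower may listen first to a neighbor that knows the leader's state and later to one that does not, so its estimate can fall as well as rise. If some of its steady-state components are zero, a linear controller must absorb changes of both signs with no margin in those components. We show that this can be impossible, and we determine exactly when.

For necessity, we let a follower switch between two relays and split its response into two nonnegative parts. For sufficiency, we turn families of positive exponential solutions into nonnegative impulse responses by a P\'olya-type multiplier.

All results concern known positive models, a marginally stable positive leader, inputs of either sign, and controllers started from rest. The contributions are as follows.
\begin{itemize}
\item For $N\ge3$ followers, Theorem~\ref{thm:main} characterizes the systems that admit an internally stabilizing linear controller, with gains determined by the current neighbors, for all uniformly jointly connected digraph sequences. The design uses neither $N$ nor the window length. It covers both theorems of \cite{source}, allows several inputs and outputs, and needs neither static positive stabilizability nor $U_i\ge0$.
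\item Theorems~\ref{thm:window} and \ref{thm:nonlinear} give the exact conditions for linear controllers with a known window and for general controllers. Examples show that the three sets of conditions are different.
\item Proposition~\ref{prop:slow} shows, for a two-dimensional example, that tolerating disconnections of length $T$ forces a linear controller to be slow even after the network has recovered. This holds for time-varying gains too.
\end{itemize}

Section~\ref{sec:pre} contains the preliminaries and the problem. Section~\ref{sec:main} proves the three theorems, and Section~\ref{sec:discuss} gives the lower bound and a comparison with earlier work. Examples and conclusions follow in Sections~\ref{sec:example} and \ref{sec:conclusion}.

\section{Preliminary}\label{sec:pre}

Inequalities are entrywise, $x\gg0$ means that all entries are positive, and $\|\cdot\|$ is the $1$-norm. The letter $c$ denotes positive constants that depend only on design data and may change between occurrences. Sequences vanish at negative times, $*$ is convolution, and $\hat f(q)=\sum_k f(k)q^k$. We call $f$ \emph{stable} if $\hat f$ is rational with no poles in $|q|\le1$. Convolution with a stable sequence is realized by a finite-dimensional Schur system started from rest.

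\subsection{Graph theory}

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. At time $k$, follower $i$ listens to the set $\N_i(k)$ of its in-neighbors in a digraph $\G(k)$. The leader listens to nobody. A digraph is \emph{rooted} if every follower is reachable from node $0$. In the \emph{star}, every follower listens only to node $0$.

Let $\GG_T$ be the set of graph sequences in which the union of any $T$ consecutive graphs is rooted, and let $\GG=\bigcup_{T\ge1}\GG_T$. The sequences allowed in \cite{source} belong to $\GG_1$.

\subsection{Positive system}

Let $A\in\R^{n\times n}$ and $B$ be nonnegative. Write $B^\dagger$ for the pseudoinverse and $\Pi=I-BB^\dagger$. A vector or matrix sequence $x$ is a \emph{trajectory} of $(A,B)$ if $\Pi(x(k+1)-Ax(k))=0$ for all $k\ge0$. Its input can be taken as $B^\dagger(x(k+1)-Ax(k))$. Let $J(A,B)$ be the set of indices of the nonzero rows of $[B,AB,\dots,A^{n-1}B]$. The input has no influence on the other states.

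\medskip\noindent{\bf Condition H.} The pair $(A,B)$ is stabilizable, and for each real $\lambda\ge1$ there are $\xi,\nu$ such that
\begin{equation}\label{eq:mode}
\lambda\xi=A\xi+B\nu,\qquad \xi_a>0\quad\text{for all }a\in J(A,B).
\end{equation}

If $F=A+BK$ is Schur, the solutions of the equation in \eqref{eq:mode} are the vectors $\xi=(\lambda I-F)^{-1}Bg$. They vanish outside $J(A,B)$. A vector $g$ that works at one $\lambda$ works nearby, so a partition of unity gives a continuous choice $\xi(\lambda)$ on $[1,\infty)$.

\begin{lem}\label{lem:H}
If a nonnegative trajectory converging to zero starts from every $x(0)\ge0$, then $(A,B)$ satisfies Condition H.
\end{lem}
\begin{proof}
Stabilizability holds because the orthant spans $\R^n$. Collect the trajectories from the unit vectors in a matrix $\Phi(k)\ge0$, and choose $l$ with $\|\Phi(l)\|<1$. Then $\Phi_1(ml+j)=\Phi(j)\Phi(l)^m$, $0\le j<l$, is a nonnegative summable trajectory starting at $I$. Put $s(0)=0$, $s(k)=A^{k-1}B\one$ for $1\le k\le n$, and $s(k)=\Phi_1(k-n)s(n)$ for $k>n$. This is a nonnegative summable trajectory, and $\xi=\sum_k\lambda^{-k}s(k)$ satisfies \eqref{eq:mode}.
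\end{proof}

\subsection{Problem formulation}

The followers and the leader are
\begin{align}
x_i(k+1)&=A_ix_i(k)+B_iu_i(k),& y_i&=C_ix_i,\quad z_i=D_ix_i,\label{sys:f}\\
x_0(k+1)&=A_0x_0(k),& y_0&=C_0x_0.\label{sys:l}
\end{align}
The dimensions are arbitrary, except that all $y_i$ have the size of $y_0$. Follower $i$ measures $z_i$. Thus $D_i=I$ gives state feedback and $D_i=C_i$ gives output feedback.

\begin{ass}\label{ass}
All matrices in \eqref{sys:f} and \eqref{sys:l} are nonnegative, and the powers of $A_0$ are bounded.
\end{ass}

By Perron--Frobenius theory \cite{berman}, the eigenvalues of $A_0$ on the unit circle are semisimple roots of unity. Hence $E=\lim_{k\to\infty}A_0^{hk}$ exists for some integer $h\ge1$. It is a nonnegative projection commuting with $A_0$. Moreover, $A_0^hE=E$, and $A_0^k(I-E)\to0$ exponentially. Define
\[
\Gamma=A_0^{h-1}E,\qquad \ell^\top=\one^\top\sum_{j=0}^{h-1}A_0^jE .
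\]
Then $\Gamma\ge0$ has bounded powers, $\Gamma A_0=E$, and $\ell^\top A_0=\ell^\top E=\ell^\top$. For $x_0(0)\ge0$ we also have $\|Ex_0(k)\|\le\ell^\top x_0(0)$.

\begin{prob}\label{prob}
Given a class of graph sequences, find controllers
\begin{equation}\label{ctrl}
\begin{split}
u_i(k)&=f_i\big(m_j(k):j\in\N_i(k)\cup\{i\}\big),\\
\chi_i(k+1)&=g_i\big(m_j(k):j\in\N_i(k)\cup\{i\}\big),\qquad \chi_i(0)=0,
\end{split}
\end{equation}
where $m_0=x_0$ and $m_j=\mathrm{col}(z_j,\chi_j)$, with the following properties. For every sequence in the class, all nonnegative $x_0(0),\dots,x_N(0)$, and every follower $i$,
\begin{itemize}
\item[1)] $x_i(k)\ge0$ for all $k$;
\item[2)] $e_i(k)=y_i(k)-y_0(k)\to0$;
\item[3)] $x_i$ is bounded, and $x_i(k)\to0$ if $x_0(0)=0$.
\end{itemize}
\end{prob}

A \emph{linear solution} is a solution with two further properties. First, $\chi_i$ is finite-dimensional and $f_i,g_i$ are linear maps determined by the set $\N_i(k)$. Second, the closed loop with $x_0=0$ is Schur on every constant rooted graph. This property and item 3) are the usual stability requirements of output regulation. They are not listed in the problem of \cite{source}, but the controllers proposed there meet them.

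\section{Main Result}\label{sec:main}

We omit the index $i$ when discussing one follower. We write $n$ for its order, $J=J(A,B)$, and $J'=J(A^\top,D^\top)$. Two conditions relate the follower to the leader.

\medskip\noindent{\bf Condition R.} There are $X\ge0$ and $U$ such that
\begin{equation}\label{eq:R}
X=XE,\qquad XA_0=AX+BU,\qquad CX=C_0E .
\end{equation}

\noindent{\bf Condition S.} There are continuous matrices $X(\lambda)\ge0$ and $U(\lambda)$ on $[1,\infty)$ such that the zero pattern of $X(\lambda)$ does not depend on $\lambda$, and
\begin{equation}\label{eq:S}
X(\lambda)=X(\lambda)E,\qquad \lambda X(\lambda)A_0=AX(\lambda)+BU(\lambda),\qquad CX(1)=C_0E .
\end{equation}

Condition R asks for a nonnegative steady state. Condition S asks in addition that this steady state can be deformed into motions growing like $\lambda^k$ in which the same components are empty at the same times.

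We begin with the averaging observer, of the type used in \cite{liuhuang}, with the zero initialization of \cite{source}:
\begin{equation}\label{obs}
w_i(k+1)=\frac{A_0}{1+|\N_i(k)|}\sum_{j\in\N_i(k)\cup\{i\}}w_j(k),\qquad w_i(0)=0,\quad w_0=x_0 .
\end{equation}
By induction, $w_i(k)=\theta_i(k)x_0(k)$, where the scalars $\theta_i\in[0,1]$ obey the same averaging rule with $\theta_0\equiv1$ and $\theta_i(0)=0$. Put $\Delta_i(k)=\theta_i(k)-\theta_i(k-1)$. Part (a) below is the standard averaging estimate \cite{jadbabaie}. Part (b) is needed only for Theorem~\ref{thm:window}.

\begin{lem}\label{lem:obs}
Let $\sigma=(N+1)^{-NT}$ and $\rho=(1-\sigma)^{1/(NT)}$. There is $\beta\in(\rho,1)$, depending only on $N$ and $T$, such that for every sequence in $\GG_T$, every follower $i$, and every $k$,
\[
\text{(a)}\quad 1-\theta_i(k)\le2\rho^k,\qquad\quad
\text{(b)}\quad \psi_i(k):=\sum_{j=0}^k\beta^{k-j}\Delta_i(j)\ge\frac\sigma8\,|\Delta_i(k)| .
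\]
\end{lem}
\begin{proof}
Nonzero averaging weights are at least $1/(N+1)$, and self-weights are nonzero. From any starting time, the set of nodes influenced by node $0$ gains a member in every $T$ steps until it contains all nodes. After $NT$ steps, node $0$ therefore has weight at least $\sigma$ in each $\theta_i$. Thus $1-\theta_i(k)\le(1-\sigma)^{\lfloor k/(NT)\rfloor}\le2\rho^k$. Since $\rho\ge1/2$, also $|\Delta_i(k)|\le4\rho^k$.

If $\theta_i(k)=0$, all earlier values vanish and (b) is trivial. Otherwise $\theta_i(k)\ge\sigma$. This follows from the bound on the weights when $k\le NT$, and from the preceding estimate when $k\ge NT$. Choose $\beta$ so close to $1$ that $4\sum_{j\ge0}(\beta^{-j}-1)\rho^j\le\sigma/2$. Then
\[
\beta^{-k}\psi_i(k)=\theta_i(k)+\sum_{j\le k}(\beta^{-j}-1)\Delta_i(j)\ge\sigma/2 .
\]
Together with $|\Delta_i(k)|\le4\beta^k$, this proves (b).
\end{proof}

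The next lemma converts a curve of positive modes into a nonnegative pulse. Its last step is a version of P\'olya's multiplier argument \cite{polya}.

\begin{lem}\label{lem:pulse}
Let $M_0,M_1$ be real matrices. Let $\xi(\lambda)\ge0$ be continuous on $[1,\infty)$, with constant support $\Sigma$ and $(\lambda M_1-M_0)\xi(\lambda)=0$. Then there are $r\ge1$ and $\gamma_0<1$ such that, for each $\gamma\in(\gamma_0,1)$, some stable sequence $s\ge0$ supported in $\Sigma$ satisfies
\[
s(0)=0,\qquad M_1s(k+1)=M_0s(k),\qquad \sum_ks(k)=\xi(1),
\]
and $s_a(k)\ge c\gamma^k$ for $a\in\Sigma$ and $k\ge r$.
\end{lem}
\begin{proof}
The case $\Sigma=\emptyset$ is trivial. Otherwise delete the coordinates outside $\Sigma$, so that $\xi\gg0$.

\emph{Step 1: a polynomial basis.} Bring $M_1-qM_0$ to Smith form, and let $P(q)$ consist of the columns of the right unimodular factor that correspond to zero columns. Then $(M_1-qM_0)P(q)=0$, and $P(t)$ has full column rank for every $t$. Its range equals $\ker(M_1-tM_0)$ for all but finitely many $t$. By continuity, $\xi(1/t)$ lies in the range of $P(t)$ for every $t\in(0,1]$.

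For these $t$, the polyhedron $\{g:P(t)g\ge\one\}$ is nonempty and contains no line. It thus has a vertex $P_I(t)^{-1}\one$, where $P_I$ is a square row submatrix. Some row set $I$ occurs along a sequence $t\downarrow0$. For this set, $g_0=(\det P_I)^2P_I^{-1}\one$ is a polynomial vector, and $Pg_0\gg0$ along the sequence. Hence
\[
(Pg_0)_a(t)=c_at^{r_a}+O(t^{r_a+1}),\qquad c_a>0 .
\]

\emph{Step 2: a positive polynomial solution.} Take $r>\max_ar_a$ and put
\[
f_a(t,b)=t^{-r_a}\big[P(t)(g_0(t)+t^rb)\big]_a .
\]
This function is polynomial in $t$ and affine in $b$, and $f_a(0,b)=c_a$. For each $t\in[0,1]$, some $b$ makes all $f_a(t,b)$ positive. At $t=1$ we choose $b$ so that $P(1)(g_0(1)+b)=\xi(1)$. Each choice works in a neighborhood of its point. A partition of unity therefore gives a continuous admissible $b(t)$ with the prescribed value at $1$. Approximate it uniformly by a polynomial, and add a small constant to restore this value. With this polynomial $b$, all polynomials $f_a(t,b(t))$ are positive on $[0,1]$. They are then positive on $[0,1/\gamma]$ for $\gamma$ close to $1$.

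\emph{Step 3: positive coefficients.} Let $f(q)=\sum_{l\le m}f_lq^l$ be positive on $[0,1/\gamma]$, and let $d>m$. The coefficient of $q^k$ in $f(q)(1-\gamma q)^{-d}$ is
\[
\gamma^k\binom{k+d-1}{d-1}\sum_{l\le m}f_l\gamma^{-l}\prod_{j=0}^{l-1}\frac{k-j}{k+d-1-j}.
\]
Each factor in the product differs from $t=k/(k+d-1)\in[0,1]$ by at most $m/(d-m)$. As $d\to\infty$, the difference between the sum and $f(t/\gamma)$ tends to zero uniformly in $k$. For large $d$, the coefficient is thus at least $c\gamma^k$ for all $k$. Applying this to each $f_a(q,b(q))$ shows that
\[
\hat s(q)=q\Big(\frac{1-\gamma}{1-\gamma q}\Big)^dP(q)\big(g_0(q)+q^rb(q)\big)
\]
has all the stated properties.
\end{proof}

We now build the local loop shared by all our designs. Suppose that $(A,B)$ satisfies Condition H and $(A,D)$ is detectable. Choose $K,L$ such that $F=A+BK$ and $G=A-LD$ are Schur. Apply Lemma~\ref{lem:pulse} with $M_1=\Pi$ and $M_0=\Pi A$, taking $\gamma$ larger than the spectral radii of $F$ and $G$. This gives stable sequences $s\ge0$ and $v$ with
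\begin{equation}\label{eq:s}
s(0)=0,\quad s(k+1)=Fs(k)+Bv(k),\quad s_a(k)\ge c\gamma^k\ \ (a\in J,\ k\ge r).
\end{equation}
If $(A^\top,D^\top)$ satisfies Condition H, we likewise obtain stable $s'\ge0$ and $v'$ with
\begin{equation}\label{eq:sd}
s'(0)=0,\quad s'(k+1)=G^\top s'(k)+D^\top v'(k),\quad s'_b(r)>0\ \ (b\in J').
\end{equation}
We enlarge $r$ so that it is common to both and $r\ge n$. Let $Q(j)=-KA^{j-1}L$ for $1\le j<2r$, and $Q(j)=0$ otherwise. Consider the controller, in Youla form \cite{youla},
\begin{equation}\label{loop}
\begin{split}
\eta(k+1)&=A\eta(k)+Bu(k)+L\varepsilon(k),\qquad \varepsilon=z-D\eta,\quad\eta(0)=0,\\
u&=K\eta+Q*\varepsilon+\varphi+\kappa\,v*p .
\end{split}
\end{equation}
The feedforward $\varphi$, the scalar signal $p$, and the gain $\kappa$ will be specified. Whatever they are, $x(k)-\eta(k)=G^kx(0)$ and $\varepsilon(k)=DG^kx(0)$. Consequently,
\begin{equation}\label{eq:split}
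x(k)=\Phi(k)x(0)+x^\varphi(k)+\kappa(s*p)(k).
\end{equation}
Here $\Phi(k)x(0)$ is the response for $\varphi=0$ and $p=0$, while $x^\varphi(k+1)=Fx^\varphi(k)+B\varphi(k)$ with $x^\varphi(0)=0$. Since $Q$ has finite length, $\|\Phi(k)\|\le c\gamma^k$.

\begin{lem}\label{lem:local}
For each $c_0>0$ and all sufficiently large $\kappa$, the following holds. If $x(0)\ge0$, $p\ge0$, and
\begin{equation}\label{eq:dom}
\sum_{j=0}^rp(j)\ge c_0\sum_{b\in J'}x_b(0),
\end{equation}
then $\Phi(k)x(0)+\kappa(s*p)(k)\ge0$ for all $k$.
\end{lem}
\begin{proof}
Consider first the response that defines $\Phi$. If $u$ vanishes before time $k$, then $\eta(k)=\sum_{j=1}^kA^{j-1}L\varepsilon(k-j)$. By the definition of $Q$ and induction, $u(k)=0$ for $k<2r$. Hence $\Phi(k)=A^k$ for $k\le2r$.

If $a\notin J$, row $a$ of $\Phi(k)$ equals that of $A^k$, since the input does not affect it. If $b\notin J'$, column $b$ equals that of $A^k$, since this initial state produces $z\equiv0$ and $u\equiv0$. So only $a\in J$ and $k>2r$ need attention. In that case,
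\[
(\Phi(k)x(0))_a\ge-c\gamma^k\sum_{b\in J'}x_b(0),\qquad
(s*p)_a(k)\ge c\gamma^k\sum_{j=0}^rp(j),
\]
and \eqref{eq:dom} gives the claim.
\end{proof}

When \eqref{eq:sd} is available, a linear choice of $p$ is
\begin{equation}\label{eq:p1}
p_1(k)=(v'^\top*\varepsilon)(k-1)=s'(k)^\top x(0).
\end{equation}
For $x(0)\ge0$, it is nonnegative, decays exponentially, and satisfies \eqref{eq:dom} for some $c_0>0$.

Next suppose that Condition S holds. Apply Lemma~\ref{lem:pulse} to the entries of $X(\lambda)$, using the equations $\Pi(\lambda XA_0-AX)=0$ and $\lambda X(I-E)=0$. We obtain a stable matrix sequence $Y\ge0$ with
\begin{equation}\label{eq:Y}
Y(0)=0,\quad Y=YE,\quad \Pi\big(Y(k+1)A_0-AY(k)\big)=0,\quad \sum_kY(k)=X(1).
\end{equation}
Then $\Psi(k)=Y(k)A_0^k$ is a nonnegative trajectory of $(A,B)$. It is stable because $A_0^kE$ is periodic. Put
\begin{equation}\label{eq:V}
V(k)=B^\dagger\big(\Psi(k+1)-F\Psi(k)\big).
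\end{equation}
Algorithm~\ref{alg} collects the design.

\begin{algorithm}
\caption{Linear Positive Consensus Without Network Information}\label{alg}
\SetKwInput{Parameter}{Parameters}
\SetKwInput{Initial}{Initialization}
\SetKwInput{Update}{Update}
\KwData{The follower's own model and the matrices $A_0,C_0$.}
\Parameter{Choose $K,L$. Compute $v,v',Q,V$ from \eqref{eq:s}--\eqref{eq:V}. Take $\kappa$ as in Lemma~\ref{lem:local} for $p=p_1$.}
\Initial{Set all observer and filter states to zero.}
\Update{Run \eqref{obs}, and apply \eqref{loop} with $\varphi=V*w_i$ and $p=p_1$.}
\end{algorithm}

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{ass} holds. If, for every follower, both $(A_i,B_i)$ and $(A_i^\top,D_i^\top)$ satisfy Condition H and Condition S holds, then Algorithm~\ref{alg} is a linear solution of Problem~\ref{prob} on $\GG$, and the tracking errors converge exponentially. Conversely, if $N\ge3$ and Problem~\ref{prob} has a linear solution on $\GG$, then these conditions hold for every follower.
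\end{thm}

For state feedback, the condition on $(A_i^\top,I)$ is automatic.

\begin{proof}
\emph{Sufficiency.} By \eqref{eq:V}, $x^\varphi=\Psi*w$, which is nonnegative. Lemma~\ref{lem:local} and \eqref{eq:split} give $x\ge0$. Moreover,
\[
x^\varphi(k)=\sum_{j=0}^k\theta(k-j)Y(j)\,x_0(k).
\]
By Lemma~\ref{lem:obs}(a) and \eqref{eq:Y}, $x^\varphi(k)-X(1)x_0(k)\to0$ exponentially. The other terms of \eqref{eq:split} decay exponentially. Since $CX(1)=C_0E$ and $(I-E)x_0(k)\to0$ exponentially, items 2) and 3) follow.

On a constant rooted graph, the closed loop is block triangular. Its diagonal blocks are $F$, $G$, the state matrices of stable filters, and the Kronecker product of the followers' averaging matrix with $A_0$. The averaging matrix is Schur by Lemma~\ref{lem:obs}(a), so all blocks are Schur.

\emph{Necessity of Condition H.} Use the constant star and $x_0=0$. Lemma~\ref{lem:H} gives Condition H for $(A,B)$. The follower's controller is now time-invariant, say $\hat u=\hat{\mathcal K}\hat z$. Its state is $\Theta(k)x(0)$, where $\Theta(k)\ge0$, $\Theta(0)=I$, $\Theta(k)\to0$, and
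\[
\hat\Theta=(I-qA-qB\hat{\mathcal K}D)^{-1}
\]
as formal power series. Thus $\hat\Theta(I-qA)=I+q\hat\Theta B\hat{\mathcal K}D$. This says that $\Theta^\top$ is a trajectory of $(A^\top,D^\top)$, and Lemma~\ref{lem:H} applies again.

\emph{Necessity of Condition S.} Renumber so that the follower under study is number $3$. Followers $1$ and $2$ serve as relays, and any others listen only to the leader. Every finite list of graphs, continued by the star, lies in $\GG$. Therefore positivity holds along every graph sequence.

Start all followers at zero, and let $x_0(0)$ range over the columns of $E$. Arrange the resulting values of each signal at time $k$ as the columns of a matrix, and multiply it on the right by $\Gamma^k$. In these coordinates the leader's state is the constant $E$. The plant state of follower $3$ becomes a sequence $Y$ satisfying
\begin{equation}\label{eq:rot}
Y\ge0,\qquad Y=YE,\qquad \Pi\big(Y(k+1)A_0-AY(k)\big)=0 .
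\end{equation}
Also, $CY(k)\to C_0E$ along every sequence in $\GG$.

A relay $j$ that has never listened to anybody sends the message zero. If it always listens only to the leader, its closed loop is Schur, and its transformed message $M_j(k)$ converges. Let $Z$ be the transformed plant and controller state of follower $3$. While follower $3$ listens only to relay $j$,
\[
Z(k+1)=\big(\mathcal A_jZ(k)+\mathcal B_jM_j(k)\big)\Gamma .
\]
The matrices $\mathcal A_j,\mathcal B_j$ do not depend on what the relays listen to. The matrix $\mathcal A_j$ is Schur, being a diagonal block of the closed loop on a constant rooted graph. Let $Z_j$ be the equilibrium for the limiting message, and let $X_j$ be its plant part. With $j'$ denoting the other relay, define
\[
Z_j^\uparrow(k)=Z_j-\mathcal A_j^kZ_j\Gamma^k,\qquad Z_j^\downarrow(k)=\mathcal A_j^kZ_{j'}\Gamma^k ,
\]
and denote their plant parts by $Y_j^\uparrow$ and $Y_j^\downarrow$. We use three graph sequences.
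\begin{itemize}
\item[(i)] Relay $j$ listens to the leader. Follower $3$ listens to nobody before time $t$, and to $j$ afterwards. As $t\to\infty$, $Z(t+k)\to Z_j^\uparrow(k)$ for each $k$. Hence $Y_j^\uparrow$ satisfies \eqref{eq:rot}, and so does its constant limit $X_j$.
\item[(ii)] Relay $j'$ listens to the leader and relay $j$ to nobody. Follower $3$ listens to $j'$ before time $t$, and to $j$ afterwards. Now $Z(t+k)\to Z_j^\downarrow(k)$, so $Y_j^\downarrow$ satisfies \eqref{eq:rot}.
\item[(iii)] Both relays listen to the leader, and follower $3$ alternates between them. Choose the switching times recursively so that $t_{m+1}-t_m\ge m$ and $Z(t_m)$ is within $1/m$ of the equilibrium of the relay being left. Along the switches to $j$, $Z(t_m+k)\to Z_j^\uparrow(k)+Z_j^\downarrow(k)$. This sequence lies in $\GG_1$, so the tracking error tends to zero.
\end{itemize}
From (iii), and then by letting $k\to\infty$, we obtain
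\begin{equation}\label{eq:exact}
C\big(Y_j^\uparrow(k)+Y_j^\downarrow(k)\big)=C_0E\quad(k\ge0),\qquad CX_j=C_0E .
\end{equation}

Put
\[
\bar X=X_1+X_2,\qquad \bar Y=Y_1^\uparrow+Y_2^\uparrow,\qquad
\Lambda=\bar Y+Y_1^\downarrow+Y_2^\downarrow-\bar X .
\]
Both $\bar Y$ and $\Lambda$ start at zero and satisfy the two equations in \eqref{eq:rot}. Furthermore, $\bar Y\to\bar X$ and $\Lambda\to0$ exponentially, and $C\Lambda\equiv0$ by \eqref{eq:exact}. Choose $l$ such that $\bar Y(k)\ge\bar X/2$ for $k\ge l$. For $\epsilon>0$, define
\[
\Xi(t)=(1-t)\sum_kt^k\bar Y(k)+\epsilon t^l\sum_kt^k\Lambda(k),\qquad 0<t\le1 .
\]
At $t=1$, the first term is understood as its limit $\bar X$. Then $\Xi$ is continuous, and
\[
\Xi=\Xi E,\qquad \Pi\big(t^{-1}\Xi(t)A_0-A\Xi(t)\big)=0,\qquad C\Xi(1)=2C_0E .
\]

It remains to check the signs. If $\bar X_{ab}>0$, the first term of $\Xi_{ab}(t)$ is at least $t^l\bar X_{ab}/2$. Since $\Lambda$ is summable, $\Xi_{ab}>0$ on $(0,1]$ for small $\epsilon$. If $\bar X_{ab}=0$, then $\Lambda_{ab}\ge\bar Y_{ab}\ge0$. In this case $\Xi_{ab}$ is either identically zero or positive throughout $(0,1]$. Thus $X(\lambda)=\Xi(1/\lambda)/2$ and $U(\lambda)=B^\dagger(\lambda X(\lambda)A_0-AX(\lambda))$ satisfy Condition S.
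\end{proof}

The argument above keeps a relay uninformed for arbitrarily long times. If the window is known, Condition R is enough. For a solution $X,U$ of \eqref{eq:R}, we use
\begin{equation}\label{eq:ff}
\varphi(k)=(U-KX)A_0^rw(k-r),\qquad \delta(k)=w(k)-A_0w(k-1)=\Delta(k)x_0(k).
\end{equation}

\begin{lem}\label{lem:ff}
Let $x_0(0)\ge0$. Under \eqref{eq:ff}, $x^\varphi(k)-Xx_0(k)\to0$ exponentially along every sequence in $\GG$. For each $c_0>0$ and all sufficiently large $\kappa$, if $p(k)\ge c_0\|E\delta(k)\|$ for all $k$, then $x^\varphi+\kappa\,s*p\ge0$.
\end{lem}
\begin{proof}
Since $XA_0=FX+B(U-KX)$, induction gives
\[
x^\varphi(k)=XA_0^rw(k-r)-\sum_{j=0}^{k-r}F^{k-r-j}XA_0^r\delta(j).
\]
Convergence follows from Lemma~\ref{lem:obs}(a). The components of $x^\varphi$ outside $J$ vanish. The first term is nonnegative, and $X=XE$. For $a\in J$ we therefore have
\[
x^\varphi_a(k)\ge-c\sum_{j\le k-r}\gamma^{k-j}\|E\delta(j)\|,\qquad
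(s*p)_a(k)\ge c\sum_{j\le k-r}\gamma^{k-j}p(j).
\]
This proves the second claim.
\end{proof}

\begin{thm}\label{thm:window}
Suppose Assumption~\ref{ass} holds, and fix $N,T\ge1$. Problem~\ref{prob} has a linear solution on $\GG_T$ if and only if, for every follower, both $(A_i,B_i)$ and $(A_i^\top,D_i^\top)$ satisfy Condition H and Condition R holds. The tracking errors can then be made to converge exponentially.
\end{thm}
\begin{proof}
For sufficiency, use \eqref{obs}, \eqref{loop}, and \eqref{eq:ff} with $p=p_1+p_2$. Here
\[
p_2(k)=\beta p_2(k-1)+\ell^\top\big(w(k)-w(k-1)\big),
\]
with $\beta$ from Lemma~\ref{lem:obs}. Since $\ell^\top x_0(k)$ is constant,
\[
p_2(k)=\psi(k)\,\ell^\top x_0(0)\ge\frac\sigma8|\Delta(k)|\,\|Ex_0(k)\|=\frac\sigma8\|E\delta(k)\| .
\]
Apply Lemma~\ref{lem:local} to $p_1$ and Lemma~\ref{lem:ff} to $p_2$. Adding the two inequalities gives $x\ge0$ for large $\kappa$. Both signals decay exponentially, so $x-Xx_0\to0$ exponentially. The Schur property follows as in Theorem~\ref{thm:main}.

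The necessity of the two H conditions was proved using only the constant star. On the same graph, the change of coordinates leading to \eqref{eq:rot} gives a bounded sequence $Y$ that satisfies \eqref{eq:rot} and $CY(k)\to C_0E$. This step does not use linearity of the controller. Any limit point $X$ of the averages $m^{-1}\sum_{k<m}Y(k)$ satisfies Condition R.
\end{proof}

If linearity is dropped, absolute values can replace both the knowledge of $T$ and the dual H condition.

\begin{thm}\label{thm:nonlinear}
Suppose Assumption~\ref{ass} holds. Problem~\ref{prob} has a solution on $\GG$, or on any given $\GG_T$, if and only if, for every follower, $(A_i,B_i)$ satisfies Condition H, $(A_i,D_i)$ is detectable, and Condition R holds. The solution can be chosen continuous, piecewise linear, and independent of $N$ and $T$, with exponentially convergent tracking errors.
\end{thm}
\begin{proof}
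For sufficiency, use \eqref{obs}, \eqref{loop}, and \eqref{eq:ff} with $p=\|\varepsilon\|+\|\delta\|$. We have
\[
DA^kx(0)=\varepsilon(k)+\sum_{j<k}DA^{k-1-j}L\varepsilon(j).
\]
The row $\sum_{k<n}\one^\top DA^k$ is nonnegative and is positive on $J'$. Hence $\|\varepsilon\|$ satisfies \eqref{eq:dom} for some $c_0>0$. Apply Lemma~\ref{lem:local} to $\|\varepsilon\|$ and Lemma~\ref{lem:ff} to $\|\delta\|$, and conclude as in Theorem~\ref{thm:window}.

The necessity proofs of Condition H for $(A,B)$ and of Condition R did not use linearity. If $(A,D)$ is not detectable, some real $\xi$ satisfies $DA^k\xi=0$ for all $k$ and $A^k\xi\not\to0$. Use the star with $x_0=0$. For small $\epsilon>0$, the nonnegative initial states $\one$ and $\one+\epsilon\xi$ produce the same measurements and inputs. The two states cannot both tend to zero, contrary to item 3).
\end{proof}

\section{Discussion}\label{sec:discuss}

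\subsection{The nonexistence of fast linear controllers}

Consider three followers with the same free dynamics as the leader:
\begin{equation}\label{eq:swap}
A_i=A_0=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B_i=\begin{bmatrix}1\\2\end{bmatrix},\qquad C_i=C_0=\begin{bmatrix}1&0\end{bmatrix},\qquad D_i=I .
\end{equation}
Section~\ref{sec:example} shows that Theorem~\ref{thm:window} applies to this system, while Condition S fails. We now quantify the resulting dependence on $T$.

Start the followers at zero and let $x_0(0)=\mathrm{col}(1,0)$. Call an integer $\tau\ge0$ a \emph{settling time on $\GG_T$} if
\[
\sum_{k\ge t+\tau}\|x_3(k)-x_0(k)\|\le\frac16
\]
for every $t$ and every sequence in $\GG_T$ whose graphs are all rooted from time $t$ on.

\begin{prop}\label{prop:slow}
For system \eqref{eq:swap}, let $f_i,g_i$ in \eqref{ctrl} be linear maps, which may depend on $k$ and on $\N_i(0),\dots,\N_i(k)$. If the states remain nonnegative on $\GG_T$, then every settling time on $\GG_T$ satisfies $\tau\ge T/2$.
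\end{prop}
\begin{proof}
Suppose $2\tau<T$. Let follower $3$ listen only to follower $1$ for $k<\tau$, and only to follower $2$ afterwards. In sequence (a), both relays always listen only to the leader. Sequence (b) differs from (a) in that follower $1$ listens to nobody for $k<\tau$. Sequence (c) differs from (a) in that follower $2$ listens to nobody for $k<2\tau$. All three lie in $\GG_T$. Follower $3$ uses the same linear maps in each of them, so
\[
x_3^{(a)}(k)=x_3^{(b)}(k)+x_3^{(c)}(k)\ge x_3^{(b)}(k)\quad(k\le2\tau),\qquad x_3^{(b)}(\tau)=0 .
\]
Let $\alpha(k)$ be the component of $x_3^{(b)}(k)$ at which $x_0(k)$ equals $1$, and let $\omega(k)\ge0$ be the other component. Eliminating the input from the dynamics gives
\[
\alpha(k+1)-\alpha(k)=2^{(-1)^k}\big(\omega(k+1)-\omega(k)\big).
\]
Since (a) is rooted from time $0$,
\[
\alpha(2\tau)\le4\sum_{k=\tau}^{2\tau}\omega(k)\le4\sum_{k\ge\tau}\|x_3^{(a)}(k)-x_0(k)\|\le\frac46 .
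\]
But (b) is rooted from time $\tau$, so $\alpha(2\tau)\ge5/6$. This is a contradiction.
\end{proof}

The controller of Theorem~\ref{thm:nonlinear} has a settling time independent of $T$ for this system. Indeed, its stable filters have inputs that are bounded uniformly over all graph sequences, and after time $t$ the estimate of Lemma~\ref{lem:obs}(a) restarts with $T=1$.

\subsection{Relationships with existing results}

We first verify that Theorem~\ref{thm:main} covers Theorems 1 and 2 of \cite{source}. The Lyapunov inequality assumed there bounds the powers of $A_0$. Positive stabilizability and positive detectability imply the two H conditions by Lemma~\ref{lem:H}. For Condition S, take a solution of \eqref{eq:R}, put $W=U-KX$, and define
\begin{equation}\label{eq:cont}
\tilde X(\lambda)=\sum_{k\ge0}\lambda^{-k-1}F^kBW\Gamma^{k+1}.
\end{equation}
Then $\lambda\tilde XA_0=F\tilde X+BWE$. Iterating $X=(FX+BW)\Gamma$ gives $\tilde X(1)=X$. The regulator solution in \cite{source}, multiplied by $E$, solves \eqref{eq:R}, and the design there has $F\ge0$ and $W\ge0$. All terms of \eqref{eq:cont} are then nonnegative, so the zero pattern is constant.

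Condition S also follows from Conditions H and R whenever $X_{ab}>0$ for all $a\in J$ and all $b$ with $\ell_b>0$. To see this, note that $\tilde X(\lambda)$ vanishes outside these positions. With the continuous modes $\xi(\lambda)$ of \eqref{eq:mode}, take
\[
X(\lambda)=\tilde X(\lambda)+\big(\lambda-1+\mu(\lambda)\big)\xi(\lambda)\ell^\top .
\]
Here $\mu(\lambda)$ is the least nonnegative number for which $\tilde X(\lambda)+\mu(\lambda)\xi(\lambda)\ell^\top\ge0$. It is continuous and $\mu(1)=0$. Thus the gap between Theorems~\ref{thm:main} and \ref{thm:window} can occur only for steady states on the boundary.

Static gains that preserve positivity are characterized in \cite{rami,roszak}. The recent observer design of Ohlin, Rantzer, and Tegling \cite{ohlin} also requires a gain with $A+BK$ nonnegative and Schur. Condition H does not. It is a spectral test in the spirit of those for convex processes \cite{eising}, although we do not use those results. The role of real zeros, and the use of multipliers to obtain sign-definite responses, are familiar from scalar non-overshooting control \cite{deodhare,darbha}. We have not found Condition S, its necessity under switching, or Proposition~\ref{prop:slow} in the literature.

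For a stabilizable single-input pair, the solutions of the equation in \eqref{eq:mode} are the multiples of $\mathrm{adj}(\lambda I-A)B$. The entries indexed by $J$ are positive for large $\lambda$. Condition H thus says that none of these polynomials has a root in $[1,\infty)$. In general, the proof of Lemma~\ref{lem:pulse} reduces Condition S, for each candidate zero pattern, to a one-parameter family of linear programs. We make no claim about the efficiency of this test.

\section{Examples}\label{sec:example}

All calculations in this section are exact.

\emph{No static positive gain.} Take the pair $(A,B)$ in \eqref{eq:swap}. Nonnegativity of $A+BK$ forces $K\ge0$, so its spectral radius is at least $1$. The pair is not positively stabilizable in the sense of \cite{source}. However, it is controllable, $(A,C)$ is observable, and
\[
\mathrm{adj}(\lambda I-A)B=\mathrm{col}(\lambda+2,\,2\lambda+1),\qquad
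C\,\mathrm{adj}(\lambda I-A)=\begin{bmatrix}\lambda&1\end{bmatrix}.
\]
Both H conditions therefore hold, even with $D=C$. For instance, the inputs $0,\,1/3,\,-2/3$ steer the state through $(1,0)$, $(0,1)$, $(4/3,2/3)$, and $(0,0)$.

This pair is the model of followers 3 and 4 in the simulation of \cite{source}, which therefore do not meet that paper's standing assumption. Their regulator solution given there is strictly positive, so they do satisfy the conditions of Theorem~\ref{thm:main}.

\emph{The window matters.} Keep \eqref{eq:swap}, but let $C_0=[\,1\ \ \epsilon\,]$ with $\epsilon\ge0$. Here $E=I$, and the unique solution of \eqref{eq:R} is
\[
X=\begin{bmatrix}1&\epsilon\\\epsilon&1\end{bmatrix},\qquad U=0 .
\]
For $\epsilon>0$, Condition S holds because $X\gg0$. For $\epsilon=0$, it would require $X(\lambda)=\mathrm{diag}(a,b)$ with $a,b>0$. The columns of
\[
\lambda X(\lambda)A_0-AX(\lambda)=\begin{bmatrix}0&\lambda a-b\\\lambda b-a&0\end{bmatrix}
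\]
would have to be multiples of $B$, which forces $\lambda=1$. So, for $\epsilon=0$ and $N\ge3$, there is a linear solution on each $\GG_T$ and a piecewise linear solution on $\GG$, but no linear solution on $\GG$.

\emph{Linearity matters for a known window.} Let
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=I,\qquad C=D=\begin{bmatrix}1&0\end{bmatrix},\qquad A_0=C_0=1 .
\]
Theorem~\ref{thm:nonlinear} applies with $X=\mathrm{col}(1,0)$ and $U=0$. Since $D\,\mathrm{adj}(\lambda I-A)=[\,\lambda-1\ \ 1\,]$, the dual H condition fails at $\lambda=1$. No linear solution exists, even on $\GG_1$.

\section{Conclusion}\label{sec:conclusion}

For known positive followers and a marginally stable positive leader, we have characterized positive consensus over uniformly jointly connected digraphs by controllers started from rest. With at least three followers, a linear solution valid for all windows requires Condition S. A known window, or a piecewise linear controller, reduces this requirement to Condition R. We have not settled the necessity of Condition S for fewer than three followers. The convergence rate guaranteed by the proof of Theorem~\ref{thm:window} deteriorates exponentially in $T$, whereas Proposition~\ref{prop:slow} gives only a linear lower bound on the settling time. The optimal dependence on $T$ remains open.

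\end{document}
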